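# Temporary Forks Can Decentralize Mining Pools: An Evolutionary Game Analysis of the Uncle Block Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporary forks are known to favor large mining pools, and the uncle block reward is regarded as a way to weaken this advantage. In the evolutionary game of Chen, Chen, Yu, Wu and Wu with equal hash rate specifications, only monopolies are stable, for every positive delay and every uncle reward fraction $\theta<1$. That result uses an approximation with one stale block per fork. We analyze the exact fork process and show that the advantage of large pools can change sign. We assume honest pools, a common delay of $L$ mean block intervals, and Ethereum's restriction that only the first block of a stale branch is an uncle. Under first-seen tie-breaking, when all pools are sufficiently small, smaller pools earn more per hash if $\theta>(2+L)/(2+2L)$ and less if $\theta$ is below this value. Above the threshold, the replicator dynamics lead such pools to equal hash rates. At small delays under the same rule, some $\theta<1$ stabilizes the equal split if and only if there are at least seven pools. Finally, under either first-seen or random tie-breaking, any fixed $\theta>0$ makes the equal split among $M$ pools evolutionarily stable when $M$ is large and $L=40M^{2/3}$.

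## 1 Introduction

Proof-of-work blockchains such as Bitcoin [1] are secure only while their computing power stays dispersed. Propagation delay works against this. A pool can extend its own block before anyone else has received it [2], and it supports its own branch during a temporary fork. Both effects help large pools most. Proof-of-work Ethereum [3] compensated the losers of forks by paying a fraction $\theta$ of the block reward to uncle blocks.

Chen et al. [4] turned these observations into an evolutionary game. Let $x_i$ be the hash rate fraction of pool $i$, let $\rho_i$ be its normalized reward per hash, and let $L$ be the delay measured in mean block intervals. Their reward formula implies

$$\rho_i-\rho_j=(1-\theta)(1-e^{-L})(x_i-x_j). \tag{1}$$

Their Theorem 2 concludes that, when all pools require the same hash rate from a miner, the monopolies are the only evolutionarily stable states. In (1), raising $\theta$ toward 1 slows centralization but cannot reverse it. More accurate recent analyses [5], [6], which do not include uncle rewards, also find that larger pools earn more.

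We ask how far this conclusion extends beyond the approximation (1). A stale branch may contain several blocks, and only the first of them is an uncle. A pool that mines on its own losing block therefore risks finding a block that earns nothing, and this risk also grows with its size. The effect is of second order in $L$, but it can decide the direction of the evolution.

Our contributions, for honest pools with a common delay and equal hash rate specifications, are the following.

- **A sharp threshold at every delay.** Under first-seen tie-breaking, when all pools are small, the coefficient of $x_i-x_j$ is asymptotically $2L(\theta^*-\theta)$, where $\theta^*=(2+L)/(2+2L)$ (Theorem 1). Above $\theta^*$, sufficiently small pools converge to equal size. Below it, no state made of sufficiently small pools is stable (Theorem 2).
- **The least number of pools at small delays.** Under first-seen tie-breaking, seven pools are necessary and sufficient for some $\theta<1$ to stabilize the equal split. Under random tie-breaking, no number suffices (Theorem 3).
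- **Examples for every positive uncle reward.** Under either rule, with $M$ large and $L=40M^{2/3}$, an uncle reward of order $M^{-1/3}$ stabilizes the equal split (Theorem 4). Hence there is no $\theta>0$ for which Theorem 2 of [4] extends to the exact process for all $M$ and $L$.

Table 1 lists the notation. Section 2 presents the fork model and the mining rewards, and Section 3 studies the evolutionary game. Section 4 discusses related work and Section 5 concludes. The proofs are in the appendices.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $M$, $N$ | Numbers of pools and of miners |
| $x_i$ | Hash rate fraction of pool $i$ |
| $u$ | Equal split $(1/M,\dots,1/M)$ |
| $L=\lambda\tau$ | Block rate times propagation delay |
| $R$, $\theta R$ | Block reward and uncle block reward |
| $\rho_i$ | Reward ratio of pool $i$ |
| $K$ | Number of blocks in a cycle |

## 2 Exact Temporary Fork Model

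### 2.1 Fork Process Modeling

There are $M\ge2$ pools. Blocks are mined according to a Poisson process of rate $\lambda$, and each block independently belongs to pool $i$ with probability $x_i$. We take $1/\lambda$ as the unit of time, so the delay is $L=\lambda\tau>0$. A block is known to its owner at once. It becomes *public*, that is, known to every pool, after time $L$.

The *candidates* of a new block are the highest blocks known to its owner. At most one candidate belongs to that owner, and if there is one, it becomes the parent. Otherwise the parent is selected by one of two rules.

- **First-seen rule:** take the candidate that was mined first.
- **Random rule:** take a uniformly random candidate, independently for each block.

The first rule is the behavior of the Bitcoin client. The second corresponds to the block selection algorithm of [4]. Heights and candidate sets do not depend on how ties are broken. We place no limit on the number or length of competing branches.

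A block on the eventual longest chain is *main* and earns $R$. All other blocks are *stale*. A stale block with a main parent is an *uncle* and earns $\theta R$, where $\theta\in[0,1]$. A block with a stale parent earns nothing, as in Ethereum [3]. Such blocks do not appear in the reward calculation of [4]. Following [4], we use a flat uncle reward, with no inclusion limit and no nephew reward.

### 2.2 Mining Reward Analysis

Cut the sequence of blocks wherever the gap between consecutive mining times exceeds $L$, and call the pieces *bunches*. With $f=1-e^{-L}$, a bunch has size $k$ with probability $f^{k-1}(1-f)$, independently of the other bunches.

A bunch of size one is a *loner* (see [8], [9]). A loner is higher than all earlier blocks and is public before the next block is mined. All later blocks therefore descend from it, and the main blocks are exactly the loners and their ancestors.

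A *cycle* consists of the blocks after one loner, up to and including the next loner. Cycles are independent and identically distributed, and the rewards of their blocks are determined within the cycle. The number $K$ of blocks in a cycle has an exponential tail, and its law depends only on $L$.

Let $\mathcal T$ denote the mining times of a cycle. Let $\ell_k$ be the owner of its $k$-th block, and let $W_k\in\{0,\theta,1\}$ be the reward of that block divided by $R$. By the renewal reward theorem, pool $i$ earns $Rx_i\rho_i(x)$ per block mined in the network, where the *reward ratio* is

$$\rho_i(x)=\frac1{\mathbb EK}\,\mathbb E\sum_{k=1}^K\mathbb E[W_k\mid\mathcal T,\ \ell_k=i]. \tag{2}$$

Conditioning on $\ell_k=i$ means assigning this owner to block $k$, so (2) is also defined when $x_i=0$. Put

$$\theta^*=\frac{2+L}{2+2L},\qquad \Gamma=\frac{4\,\mathbb E[K^4]}{\mathbb EK}.$$

Both numbers depend only on $L$.

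**Theorem 1.** *Under the first-seen rule, for all $L>0$, $\theta\in[0,1]$, $M$, $x$, $i$ and $j$,*

$$\bigl|\rho_i(x)-\rho_j(x)-2L(\theta^*-\theta)(x_i-x_j)\bigr|\le\Gamma\,|x_i-x_j|\max_kx_k .$$

Appendix B contains the proof. The error bound does not depend on the number of pools, and no expansion in $L$ is made.

### 2.3 Practical Insights

The coefficient in Theorem 1 can be written as

$$2L(\theta^*-\theta)=\frac{(1-\theta)(2L+L^2)-\theta L^2}{1+L}.$$

The positive term counts uncles that a pool turns into main blocks by mining on its own blocks. The negative term counts uncles that it turns into unpaid blocks in the same way.

When pools are infinitesimal, a fraction $L/(1+L)$ of all blocks is stale, so $\theta^*$ equals one minus half of the stale fraction. For $\theta=7/8$, the value that [4] uses for Ethereum, the coefficient is negative exactly when $L>1/3$. This includes part of the range $L<1$ considered in [4]. For $\theta\le1/2$, it is positive at every fixed delay.

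**Insight 1.** *Under first-seen tie-breaking, an uncle reward smaller than the block reward can overcompensate small pools.*

The unpaid blocks are essential. If every stale block earned $\theta R$, then $\rho_i-\rho_j$ would be $1-\theta$ times its value at $\theta=0$, and $\theta$ could not reverse its sign.

## 3 Evolutionary Game for Mining Pools under the Exact Model

### 3.1 Evolutionary Game Model

We use the game of [4] with a common hash rate specification $\omega$ and unit cost $p$. The population fractions then equal the hash rate fractions. The payoff of a miner in pool $i$ and the replicator dynamics are

$$y_i(x)=\frac RN\rho_i(x)-p\omega,\qquad \dot x_i=\frac RN\,x_i\sum_jx_j(\rho_i-\rho_j). \tag{3}$$

A state $x$ is an *evolutionarily stable strategy* (ESS) if, for each state $x'\ne x$ and all sufficiently small $\epsilon>0$,

$$(x-x')\cdot y\bigl((1-\epsilon)x+\epsilon x'\bigr)>0.$$

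It is a *neutrally stable strategy* (NSS) if the weak inequality holds.

For $\theta<1$, every monopoly is still an ESS. Indeed, (2) gives the monopolist reward ratio 1, while an entrant's block is stale with positive probability. The question is whether dispersed states can be stable as well.

### 3.2 Equilibrium Analysis

We begin with many pools at a fixed delay. As in [4], centralization is measured by the Gini coefficient $G(x)=\frac1{2M}\sum_{i,j}|x_i-x_j|$.

**Theorem 2.** *Assume the first-seen rule, $L>0$ and $\theta\ne\theta^*$. Let $\delta=\min\{1/2,\ L|\theta-\theta^*|/\Gamma\}$ and $M>1/\delta$.*

*(1) If $\theta>\theta^*$, then $u$ is an ESS. Every trajectory of (3) that starts with all $x_i\in(0,\delta]$ converges to $u$, and its Gini coefficient decreases monotonically to zero.*

*(2) If $\theta<\theta^*$, then no state with $\max_ix_i\le\delta$ is an NSS.*

Appendix C contains the proof. The constant $\Gamma$ is crude, so Theorem 2 asks for very many pools. At small delays we can determine how many are really needed.

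**Theorem 3.** *There is an absolute constant $L_0>0$ such that the following hold for $0<L<L_0$.*

*(1) Under the first-seen rule with $M\ge7$, there is a threshold*

$$\theta_M=1-\frac L2\Bigl(1-\frac8M+\frac8{M^2}\Bigr)+O(L^2),\qquad\theta_M<1,$$

*such that $u$ is an ESS for $\theta>\theta_M$ and is not an NSS for $\theta<\theta_M$. The error term is uniform in $M$.*

*(2) Under the first-seen rule with $2\le M\le6$, and under the random rule with any $M\ge2$, the state $u$ is not an NSS for any $\theta\in[0,1]$.*

Appendix D contains the proof. Theorem 3 shows that a full uncle reward does not make the game neutral, as (1) would suggest. It also separates the two tie-breaking rules, which give the same rewards to first order in $L$ [6].

At large delays, even the random rule allows the reversal, and a very small uncle reward is enough.

**Theorem 4.** *There are absolute constants $C$ and $M_0$ with the following property. Under either tie-breaking rule, if*

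$$M\ge M_0,\qquad L=40M^{2/3},\qquad CM^{-1/3}\le\theta\le1,$$

*then $u$ is an ESS and is asymptotically stable for (3).*

Appendix E contains the proof. In this regime the main chain advances through short bursts of blocks by single pools, and main blocks are rare. Size then gives a marginal benefit of order at most $M^{1/3}$, while the marginal loss of uncle rewards is of order at least $\theta M^{2/3}$. This is consistent with Theorem 2, where the pools must be small in terms of a fixed $L$.

**Insight 2.** *No positive uncle reward is small enough to guarantee, for all delays and numbers of pools, that monopolies are the only stable states.*

## 4 Related Work

**Mining Rewards under Temporary Forks.** The closest work is [4], from which we take the network model and the game. Sakurai and Shudo [5] give a more accurate model with at most two blocks per round. From it they derive the approximate profit rate $2f(x_i-\sum_jx_j^2)$ [6]. At $\theta=0$, the coefficient in Theorem 1 is $2L+O(L^2)$, in agreement with theirs. Maeda et al. [7] treat unequal delays to first order and find the first-seen rule the least fair of three rules. Alzayat et al. [10] solve a model with a central coordinator exactly and simulate individual rewards in the peer-to-peer model. The formulas in [5], [6], [7], [10] do not include uncle rewards.

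**Evolutionary Games of Pool Selection.** Liu et al. [11] study pool selection by replicator dynamics, with an orphaning probability that does not depend on pool size. Chen et al. [4] add this dependence. We keep their dynamics and replace the approximate payoff by the exact one.

**Uncle Block Rewards.** Ritz and Zugenmaier [12] study how uncle rewards affect selfish mining. Li, Chang and Zhang [13] distinguish uncles from their unpaid descendants and apply renewal theory to dishonest pools. We are not aware of an earlier proof that this distinction can favor small honest pools.

**Techniques and Limits of Decentralization.** Regeneration at isolated blocks comes from the security analyses [8], [9]. Our derivative formula is of the familiar Margulis–Russo type, and we use the Mecke equation [14]. Kwon et al. [15] show that full decentralization is unattainable in their model without a cost for creating identities. Our results do not avoid this obstacle: as in [4], the pools are fixed and honest, and an operator who could split a pool freely could collect the advantage of being small.

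## 5 Conclusion

We have shown that the centralization theorem of [4] does not carry over to the exact fork process when only the first block of a stale branch is paid. Under first-seen tie-breaking, the evolution of sufficiently small pools changes direction at $\theta=(2+L)/(2+2L)$, and at small delays seven pools suffice for a stable equal split. Under either tie-breaking rule, every positive uncle reward stabilizes the equal split for a suitable delay and number of pools.

The constants in Theorems 1, 2 and 4 are not optimized, and the delays in Theorem 4 are far larger than those of deployed longest-chain systems. The random rule at intermediate delays, unequal delays, and distance-dependent uncle rewards remain open.

## Appendix A: Stability of the Equal Split

For distinct blocks $k,m$ of a cycle, define

$$\phi_{km}(i,j)=\mathbb E[W_k\mid\mathcal T,\ \ell_k=i,\ \ell_m=j]\in[0,1].$$

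Given $\mathcal T$, the sum in (2) is a polynomial in $x$. By the product rule, its partial derivative in $x_j$ is $\sum_{k\ne m}\phi_{km}(i,j)\le K^2$, where the sum runs over ordered pairs. By dominated convergence, $\rho$ is continuously differentiable on the simplex. For $\sum_jz_j=0$,

$$D\rho_i(x)[z]=\frac1{\mathbb EK}\,\mathbb E\sum_{k\ne m}\sum_jz_j\,\phi_{km}(i,j). \tag{4}$$

At $x=u$, the value $\phi_{km}(i,j)$ depends on $i$ and $j$ only through whether $i=j$. Hence $D\rho(u)[z]=\sigma z$, where

$$\sigma=\frac1{\mathbb EK}\,\mathbb E\sum_{k\ne m}\bigl(\phi_{km}(1,1)-\phi_{km}(1,2)\bigr). \tag{5}$$

**Lemma 1.** *If $\sigma<0$, then $u$ is an ESS and is asymptotically stable. If $\sigma>0$, then $u$ is not an NSS.*

*Proof.* All payoffs are equal at $u$. For $z=x'-u$ we therefore have

$$(u-x')\cdot y(u+\epsilon z)=-\tfrac RN\,\epsilon\,(\sigma+o(1))\|z\|^2 .$$

Moreover, the linearization of (3) at $u$ is $\dot z=\frac{R\sigma}{NM}z$. ∎

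## Appendix B: Proof of Theorem 1

Given the mining times, the rewards depend on the owners only through which blocks share an owner. Start from the assignment in which all blocks have different owners. Let $b_{km}$ be the change in $W_k$ when blocks $k$ and $m$ are given a common owner, and put

$$c=\frac1{\mathbb EK}\,\mathbb E\sum_{k\ne m}b_{km}.$$

### B.1 Reduction to pairs of blocks

Let $\xi=\max_kx_k$, and let $*$ and $\circ$ be two additional owners that no other block has. Fix $\mathcal T$, $k$ and $m$, and set

$$\Psi_{ij}=\phi_{km}(i,j)-\phi_{km}(i,\circ)-\phi_{km}(*,j)+\phi_{km}(*,\circ).$$

This is the expectation, over the other $K-2$ owners, of a second difference of $W_k$ with absolute value at most 2.

For $i\ne j$, the second difference vanishes unless both $i$ and $j$ occur among the other owners. Thus $|\Psi_{ij}|\le2K^2x_ix_j$.

For $i=j$, it equals $b_{km}$ whenever the other owners are distinct and different from $i$. This fails with probability at most $\bigl(K-2+\binom{K-2}2\bigr)\xi\le K^2\xi/2$. Since $|b_{km}|\le1$, we get $|\Psi_{ii}-b_{km}|\le\frac32K^2\xi$.

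If $\sum_iz_i=0$, then $\sum_{i,j}z_iz_j\phi_{km}(i,j)=\sum_{i,j}z_iz_j\Psi_{ij}$. Also, $(\sum_ix_i|z_i|)^2\le\xi\|z\|^2$ by the Cauchy–Schwarz inequality. Summing over the fewer than $K^2$ pairs in (4) gives

$$\bigl|z\cdot D\rho(x)[z]-c\|z\|^2\bigr|\le\Gamma\xi\|z\|^2. \tag{6}$$

Let $x'$ be $x$ with coordinates $i$ and $j$ exchanged, and let $z=x-x'$. By symmetry,

$$z\cdot(\rho(x)-\rho(x'))=2(x_i-x_j)(\rho_i(x)-\rho_j(x)),\qquad\|z\|^2=2(x_i-x_j)^2.$$

All coordinates on the segment from $x'$ to $x$ are at most $\xi$. Integrating (6) along this segment proves the theorem with coefficient $c$ when $x_i\ne x_j$. The case $x_i=x_j$ follows from symmetry. It remains to compute $c$.

### B.2 Computation of the coefficient

Call the earliest block of each height its *leader*, and call the other blocks *followers*.

Suppose that all owners are different. If a leader is mined at time $T$, its followers are exactly the blocks mined in $(T,T+L]$, and the next block is the next leader. The follower counts $F_n$ at the heights $n$ are therefore independent Poisson variables with mean $L$. Every block extends the preceding leader, so all leaders are main and all followers are uncles.

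Now give a common owner to a block $B$ of height $n$ and a later block $B'$. Every block other than $B'$ still extends the leader of the preceding height. Tracing the main chain back from a later loner shows two things. If $B'$ is now a leader, then it is main. If it is not, then the main chain consists of the leaders.

The tree changes only in the following cases, which are described in terms of the original tree.

1. *$B'$ also has height $n$.* It now extends $B$ and becomes the leader of height $n+1$, so both blocks are main. Their joint reward rises by $1-\theta$ for each follower among them. Each follower lies in $F_n$ such pairs, so the total change is $(1-\theta)F_n^2$.
2. *$B$ is a follower and $B'$ is the leader of height $n+1$.* Then $B'$ extends $B$ and stays main, and $B$ becomes main. The total change is $(1-\theta)F_n$.
3. *$B$ is a follower and $B'$ is a follower of height $n+1$.* Then $B$ remains an uncle, while $B'$ extends $B$ and loses its reward. The total change is $-\theta F_nF_{n+1}$.

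Pairs from different cycles change nothing. By the law of large numbers, $c$ is thus the long-run sum of these changes per block. A height has $1+L$ blocks on average, so

$$c=\frac{(1-\theta)(L+L^2)+(1-\theta)L-\theta L^2}{1+L}=2L(\theta^*-\theta).\qquad∎$$

## Appendix C: Proof of Theorem 2

By Theorem 1, $\rho_i-\rho_j$ has the sign of $(\theta^*-\theta)(x_i-x_j)$ whenever $\max_kx_k<2\delta$. If $\max_kx_k\le\delta$, its absolute value is at least $L|\theta-\theta^*|\,|x_i-x_j|$.

**The case $\theta>\theta^*$.** For $x\ne u$ near $u$,

$$(x-u)\cdot\rho(x)=\frac1M\sum_{i<j}(x_i-x_j)(\rho_i-\rho_j)<0,$$

so $u$ is an ESS.

The vector field (3) is continuously differentiable and symmetric in the pools. Hence each set $\{x_i=x_j\}$ is invariant, and we may assume $x_1\ge\dots\ge x_M$ at all times. Let $S_k=x_1+\dots+x_k$. As long as $x_1<2\delta$,

$$\dot S_k=\frac RN\sum_{i\le k<j}x_ix_j(\rho_i-\rho_j)\le0.$$

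Taking $k=1$ shows that $x_1\le\delta$ forever. Consequently $x_1-x_M$ and $G=\frac2M\sum_kS_k-\frac{M+1}M$ are nonincreasing. Finally,

$$\frac d{dt}\log\frac{x_1}{x_M}\le-\frac RN\,L(\theta-\theta^*)(x_1-x_M).$$

The logarithm is nonnegative, so $x_1-x_M\to0$ and $x\to u$.

**The case $\theta<\theta^*$.** Since $\delta\le1/2$, there are distinct pools with $x_i\ge x_j>0$. Obtain $x'$ by moving all miners of pool $j$ to pool $i$. For small $\epsilon>0$ we have $\rho_i>\rho_j$ at $(1-\epsilon)x+\epsilon x'$, which violates the NSS inequality. ∎

## Appendix D: Proof of Theorem 3

Rewards are affine in $\theta$, so $\sigma=(1-\theta)\sigma_0+\theta\sigma_1$, where $\sigma_0$ and $\sigma_1$ are the values at $\theta=0$ and $\theta=1$. At $\theta=0$ the unpaid blocks are the stale ones. At $\theta=1$ they are the blocks with a stale parent.

Describe a cycle by its bunch sizes, and let $Z$ count its gaps of length at most $L$. Then $K\le2Z+1$ and $\mathbb P(Z=n)\le(2f)^n$, so $\mathbb EK=1+O(f)$. A cycle contributes at most $K^2$ in absolute value to the sum in (5). For fixed $n$, cycles with $Z\ge n$ therefore contribute $O(f^n)$, uniformly in $M$. The cycles with $Z\le2$ have types $(1)$, $(2,1)$, $(3,1)$ and $(2,2,1)$.

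We use the following elementary identity. If $v_i(x)=\sum_{j\ne i}A(x_i,x_j)$ and $\sum_jz_j=0$, then

$$Dv_i(u)[z]=\bigl((M-1)\partial_1A-\partial_2A\bigr)z_i, \tag{7}$$

with the derivatives evaluated at $(1/M,1/M)$. We call the factor in parentheses the *slope* of $v$.

**Computing $\sigma_0$.** Type $(1)$ has no stale block. Type $(2,1)$ has probability $f+O(f^2)$, and it has a stale block when the first two owners $i$ and $j$ differ.

Under the first-seen rule, $i$ loses with probability $x_j$ if it mined first, and $1-x_i$ if it mined second. Under the random rule, it loses with probability $(1-x_i+x_j)/2$ in either order. Under both rules, the sum in (2) falls short of $K$ by

$$\sum_{j\ne i}x_j(1-x_i+x_j).$$

This has slope $-2$ by (7). Hence $\sigma_0=2f+O(f^2)$.

**Computing $\sigma_1$.** A block with a stale parent lies at least two levels above the previous loner, and the closing loner is higher still. Its cycle thus has at least two stale blocks and three main blocks. Among the types with $Z\le2$, only $(2,2,1)$ qualifies, and it has probability $f^2+O(f^3)$.

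In this type, an unpaid block occurs exactly when the two blocks of the second bunch have different owners and different parents. The unpaid block is the loser of these two. The sum in (2) thus falls short of $K$ by

$$\sum_{j\ne i}x_j(1-x_i+x_j)\,w_{ij}, \tag{8}$$

where $w_{ij}$ is the probability that pools $i$ and $j$ choose different parents in the first bunch.

Let $a$ and $b$ be the owners in the first bunch, in order. Different parents require $a\ne b$. Given this, they occur under the first-seen rule exactly when $b\in\{i,j\}$. Under the random rule they occur surely if $\{a,b\}=\{i,j\}$, and with probability $1/2$ otherwise. Therefore

$$w_{ij}=\begin{cases}x_i(1-x_i)+x_j(1-x_j),&\text{first-seen rule},\\[2pt] \frac12\bigl(1-\sum_kx_k^2\bigr)+x_ix_j,&\text{random rule}.\end{cases}$$

The function $\sum_kx_k^2$ has zero derivative at $u$ along the simplex, so it may be treated as a constant. By (7), the slope of (8) is $\kappa=-2w+(1-2/M)\,\partial_1w$, evaluated at $u$. That is,

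$$\kappa=\begin{cases}1-8/M+8/M^2,&\text{first-seen rule},\\[2pt]-1+2/M-4/M^2,&\text{random rule}.\end{cases}$$

Hence $\sigma_1=-\kappa f^2+O(f^3)$.

**Conclusion.** Under the first-seen rule, $\kappa\le-1/9$ for $2\le M\le6$, and $\kappa\ge1/49$ for $M\ge7$. Under the random rule, $\kappa\le-3/4$. So for $L$ below an absolute constant, $\sigma_0>0$ and $\sigma_1$ has the sign of $-\kappa$.

If $\kappa<0$, then $\sigma>0$ for every $\theta\in[0,1]$. If $\kappa>0$, then $\sigma$ changes from positive to negative at

$$\theta_M=\frac{\sigma_0}{\sigma_0-\sigma_1}=1-\frac{\kappa L}2+O(L^2),\qquad \theta_M<1.$$

Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 4

Throughout, $x=u$, $L=40M^{2/3}$, and $M$ is large. All implied constants are absolute.

Let $\Pi$ be the stationary process of blocks on the whole time axis. Loners occur in both directions, so the tree is well defined, also after finitely many blocks are inserted. As before, a leader is the earliest block of its height.

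We realize the random rule by giving each ordered pair of blocks an independent uniform priority. A block without a candidate of its own pool takes its candidate of highest priority. Under both rules, each block then selects its parent by a fixed ranking of the other blocks.

We use the Mecke equation [14, Theorem 4.4]. For a Poisson process $\Pi$ with intensity measure $\mu$ and a nonnegative or integrable function $A$,

$$\mathbb E\sum_{p_1,\dots,p_n\in\Pi\text{ distinct}}A(p_1,\dots,p_n,\Pi)=\int\mathbb EA\bigl(p_1,\dots,p_n,\Pi\cup\{p_1,\dots,p_n\}\bigr)\,d\mu^n .$$

Insert a block $B$ of pool 1 at time 0 and a block $B'$ at time $t>0$. In configuration $\mathcal S$ the owner of $B'$ is pool 1, and in configuration $\mathcal D$ it is pool 2. The two configurations use the same priorities. Let $\Delta_t\in[-2,2]$ be the value of $W_B+W_{B'}$ in $\mathcal S$ minus its value in $\mathcal D$.

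Combine the terms $(k,m)$ and $(m,k)$ in (5). By the symmetry between pools 1 and 2, their sum is the expectation of this same difference for the pair $\{k,m\}$, given the mining times. For blocks in different cycles, that expectation is zero by independence and symmetry. Blocks arrive at rate one, so the renewal reward theorem and the Mecke equation give

$$\sigma=\int_0^\infty\mathbb E\Delta_t\,dt. \tag{9}$$

The integral converges absolutely because $\mathbb E[K^2]<\infty$.

### E.1 Main blocks are often available as parents

Define

$$\beta=\frac{23^2\cdot40^3}2,\qquad J=8(23\beta)^2,\qquad d=\frac L{368\beta^2}.$$

Call a time $s$ *good* if $\Pi$ has a main block $P$ such that:

- $P$ is a highest public block throughout $[s-d,s]$; and
- the tie-breaking rule, applied afresh to the highest public blocks at time $s$, selects $P$ with probability at least $1/J$.

**Lemma 2.** *For large $M$, each fixed time is good with probability at least $d/(46L)$.*

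*Proof.* Let $I=[0,23L]$. Call a block in $I$ *special* if its owner has at least three blocks in $I$. A block inserted in $I$ is special with probability at most $(23L/M)^2/2=\beta/L$. Different pools mine independently. By the Mecke equation, ordered pairs of special blocks with different owners thus have intensity at most $(\beta/L)^2$ on $I^2$.

For large $M$, each of the following events fails with probability at most $1/8$.

(a) *In each of the 230 consecutive subintervals of $I$ of length $L/10$, some pool mines at least three blocks.* The count of one pool in one subinterval is Poisson with mean $4M^{-1/3}$. The failure probability is at most $230e^{-32/3}+o(1)$.

(b) *No pool mines four or more blocks in $I$.* The failure probability is at most $M(23L/M)^4/24=o(1)$.

(c) *No two special blocks with different owners are separated by a time in $[L,L+2d]$.* The expected number of such pairs is at most $46\beta^2d/L=1/8$.

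(d) *Under the random rule, no special block with more than $J$ candidates has a special block of another pool as its parent.* Candidate sets and special blocks are determined by the times and owners. Given these, each relevant pair is linked with probability at most $1/J$. The failure probability is at most $(23\beta)^2/J=1/8$.

Assume that all four events hold. Let $h(s)$ be the largest height mined by time $s$. By (a), $h(s+1.1L)\ge h(s)+3$ whenever $s\in[0,21.9L]$ is a multiple of $L/10$. Hence $h(22L)\ge h(0)+60$. Every block mined after $23L$ is higher than $h(22L)$, so $I$ contains at least 60 main blocks.

Divide the main blocks in $I$ into maximal runs with a common owner. A change of owner along the chain takes more than time $L$, so there are at most 23 runs. By (b), each run has at most three blocks. If no two adjacent runs both had three blocks, the total would be at most $2\cdot23+12=58$. There are therefore special main blocks $P$ and $P'$ with different owners such that $P$ is the parent of $P'$.

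Let $T$ be the mining time of $P'$. By (c), $P$ is public before $T-2d$. Since $P'$ did not extend a block of its own pool, its candidates are the highest public blocks at time $T$. So $P$ is a highest public block throughout $[T-2d,T]$, and the set of highest public blocks only grows during this period.

Under the first-seen rule, $P$ is the earliest member of this set. Under the random rule, the set has at most $J$ members by (d). Every time in $[T-d,T]\subset I$ is thus good.

The expected measure of the good times in $I$ is therefore at least $d/2$. Stationarity gives the lemma. ∎

### E.2 Distant pairs

Call an open interval of length $3L$ *clean* if pools 1 and 2 have no block of $\Pi$ in it and its middle third contains a block. An interval fails to be clean with probability

$$q\le 6L/M+e^{-L}=O(L/M).$$

A block in the middle third is higher than every block before the interval, and it is public by the end of the interval. So no block mined before a clean interval is a candidate after it. Exchanging the owners 1 and 2 on all blocks after a clean interval therefore leaves the tree unchanged.

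Suppose that one of the first $\lfloor t/(3L)\rfloor$ consecutive intervals of length $3L$ in $(0,t)$ is clean, and make this exchange after the first such interval. The exchange preserves this event and the law of $\Pi$, and it turns $\mathcal S$ into $\mathcal D$. The event thus contributes zero to $\mathbb E\Delta_t$. Hence $|\mathbb E\Delta_t|\le2q^{\lfloor t/(3L)\rfloor}$, and

$$\int_{3L}^\infty|\mathbb E\Delta_t|\,dt\le\frac{6Lq}{1-q}=O(L^2/M). \tag{10}$$

### E.3 Exceptional nearby pairs

Let $0<t<3L$. Let $\mathcal Q$ be the event that $(-3L,0)$ is clean and that pools 1 and 2 have no block of $\Pi$ in $[0,6L]$. Then $\mathbb P(\mathcal Q^c)=O(L/M)$.

Call a block *prominent* if it is main or a leader. Let $\mathcal E_t$ be the event that $\mathcal Q$ fails, or that $B$ or $B'$ is prominent in $\mathcal S$ or in $\mathcal D$.

Let $g$ be the rate of main blocks. All main blocks in an interval of length $L$ have the same owner. If $N_i$ counts the blocks of pool $i$ in such an interval, then

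$$gL\le\mathbb E\max_iN_i\le2+\sum_i\mathbb E\binom{N_i}3=2+\frac{40^3}6 .$$

Each height has one leader and one main block. By the Mecke equation and symmetry, a single inserted block of pool 1 at time 0 is prominent with probability at most $2g$.

Restrict this probability to the event that pools 1 and 2 have exactly one block of $\Pi$ in $[-3L,3L]$, and apply the Mecke equation to that block. Writing blocks as (time, owner), we obtain

$$\frac1M\sum_{j=1}^2\int_{-3L}^{3L}\mathbb P\bigl(\mathcal N,\ (0,1)\text{ is prominent in }\Pi\cup\{(0,1),(s,j)\}\bigr)\,ds\le2g.$$

Here $\mathcal N$ is the event that pools 1 and 2 have no block of $\Pi$ in $[-3L,3L]$.

On $\mathcal Q$, these pools have no block of $\Pi$ within $3L$ of either $B$ or $B'$. The terms with $s>0$ therefore bound the probabilities that $\mathcal Q$ holds and $B$ is prominent. The terms with $s<0$ do the same for $B'$, after a time shift and, for $\mathcal D$, an exchange of pools 1 and 2. Hence

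$$\int_0^{3L}\mathbb P(\mathcal E_t)\,dt\le3L\,\mathbb P(\mathcal Q^c)+2gM=O(L^2/M+M/L). \tag{11}$$

### E.4 Typical nearby pairs

Assume that $\mathcal E_t$ does not occur. We first show that $\mathcal S$ and $\mathcal D$ both have the same main chain as $\Pi$.

Fix either configuration and a block $X$ of $\Pi$. By $\mathcal Q$, an inserted block that is known to the owner of $X$ when $X$ is mined is already public. Neither inserted block is a leader, so an earlier block of $\Pi$ with the same height is public too. By induction on time, the heights of all blocks of $\Pi$ are unchanged, and the candidate set of $X$ can gain only $B$ or $B'$.

It follows that $X$ keeps its parent unless its new parent is an inserted block. Neither inserted block is main. Tracing back from a loner after time $7L$ therefore gives the same main chain as in $\Pi$.

The block $B$ has the same parent in $\mathcal S$ and $\mathcal D$, so it has the same reward. For $B'$ there are two cases.

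- If $B$ is not a candidate of $B'$ in $\mathcal S$, then $B'$ has the same candidates in both configurations. None of them belongs to pool 1 or 2, because $(-3L,0)$ is clean. So $B'$ has the same parent and the same reward.
- If $B$ is a candidate, then $B'$ extends the stale block $B$ in $\mathcal S$ and earns nothing there.

In both cases $\Delta_t\le0$.

Now let $t<d$, so that $B$ is not yet public at time $t$. Let $\mathcal H_t$ be the event that $t$ is good, with main block $P$, and that the tie-breaking rule of $B'$ ranks $P$ first among the highest public blocks. The priorities of $B'$ are independent of $\Pi$ and its tree, so Lemma 2 gives $\mathbb P(\mathcal H_t)\ge d/(46LJ)$.

On $\mathcal H_t\setminus\mathcal E_t$, the block $P$ is a highest public block at both times 0 and $t$. So $B$ is one level above $P$. In $\mathcal S$, the block $B'$ extends $B$ and earns nothing. In $\mathcal D$, it extends $P$ and is an uncle. Thus $\Delta_t=-\theta$ on this event.

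Since $\Delta_t\le2$ and $\theta\le1$, we have shown that for all $0<t<3L$,

$$\Delta_t\le-\theta\,\mathbf 1\{t<d\}\,\mathbf 1_{\mathcal H_t}+3\cdot\mathbf 1_{\mathcal E_t}.$$

Combining this with (9), (10) and (11) yields

$$\sigma\le-\frac{\theta d^2}{46LJ}+O\Bigl(\frac{L^2}M+\frac ML\Bigr)\le-c_1\theta M^{2/3}+c_2M^{1/3}$$

for absolute constants $c_1,c_2>0$. With $C=2c_2/c_1$, the condition $\theta\ge CM^{-1/3}$ gives $\sigma<0$. Lemma 1 completes the proof. ∎
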